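\documentclass[parskip=half]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fix}{fix}

\begin{document}

\title{The exact relaxation time of collapsed Gibbs sampling for crossed effects models with any number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting relaxation time of the collapsed Gibbs sampler for Gaussian crossed effects models on random balanced designs.
Papaspiliopoulos, Stumpf-F\'etizon and Zanella obtained an upper bound for two factors.
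We prove convergence in probability for any number $K$ of factors and any variance parameters, and identify the limit through $K+1$ polynomial equations and one inequality.
The limit does not depend on the order of the updates.
With flat priors it is given by the fixed point of a single generating function.
When the ratio of parameters to observations stays away from one and below it, the limit is bounded uniformly in $K$ and in the variances.
With $d$ observations per level, the limiting rate of convergence has order $d^{-K/(2K-2)}$ for large $d$.
For $K\geq3$ the problem concerns the spectral radius of a sparse non-normal random matrix, for which we prove matching upper and lower bounds.
\end{abstract}

\section{Motivation and objectives}

This article is about the speed of the collapsed Gibbs sampler of \cite{prz} for crossed effects models. These models express a response as a sum of effects of $K$ categorical factors. With $n$ observations and $p$ effects, a sweep of the sampler takes $O(nK)$ operations. Whether the algorithm is scalable is therefore decided by its relaxation time $T_{\mathrm{cgs}}$, the reciprocal of one minus its geometric rate of convergence.

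Papaspiliopoulos, Stumpf-F\'etizon and Zanella \cite[Theorem 2]{psz} gave an average-case analysis for $K=2$. They draw the design uniformly among the binary designs with $d_k>4$ observations at each level of factor $k$. Their result implies that, for each $\epsilon>0$ and with probability tending to one,
\begin{equation}\label{eq:old}
T_{\mathrm{cgs}}\leq 1+\frac{2}{\sqrt{\min\{d_1,d_2\}}-2}+\epsilon .
\end{equation}
The argument uses the fact that the rate of a two-block sampler is an eigenvalue of a symmetric matrix. This fails with three or more factors, a common situation: the electoral application in \cite{psz} has seven.

Our objective is to replace \eqref{eq:old} by an exact limit, valid for every $K$. Section \ref{sec:crossed} introduces the model and the sampler. Section \ref{sec:theory} states the limit theorem, evaluates the limit and derives uniform bounds on it. Section \ref{sec:lit} compares the results with earlier work and credits the techniques we borrow. Section \ref{sec:disc} discusses what remains open. Proofs are in Appendix \ref{app:proofs}.

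\section{Crossed effects models}\label{sec:crossed}

Factor $k$ has $p_k$ levels, $p=\sum_kp_k$, and $i_k[j]$ is the level of observation $j$ on factor $k$. The model is
\begin{equation*}
\law(y_j\mid\ba)=\Nor\Big(a^{(0)}+\sum_{k=1}^Ka^{(k)}_{i_k[j]},\,\tau^{-1}\Big),\qquad
\law(a^{(k)}_i)=\Nor(0,\tau_k^{-1}),
\end{equation*}
with independent effects, a flat prior on $a^{(0)}$ and fixed precisions. We allow $\tau_k=0$, meaning a flat prior on the vectors $\ba^{(k)}$ that sum to zero. Every level of factor $k$ is observed $d_k=n/p_k$ times. We write
\[
e_k=d_k-1,\qquad \kappa_k=\tau_k/\tau,
\]
and make two assumptions.
\begin{enumerate}
\item[(A1)] The integers $K\geq2$ and $d_1,\dots,d_K\geq3$ are fixed, and $n\to\infty$ through common multiples of the $d_k$. The maps $j\mapsto i_k[j]$ are independent, each uniform among those taking every value $d_k$ times.
\item[(A2)] The $\kappa_k\geq0$ are fixed. Either all of them are positive, or $p/n=\sum_k1/d_k<1$.
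\end{enumerate}
The probability that no two observations share two levels has a positive limit (Appendix \ref{app:not}). All our results therefore remain true after conditioning on this event. For $K=2$ the conditioned law is the one used in \cite{psz}.

\subsection{Computational strategy}

The collapsed Gibbs sampler draws $(a^{(0)},\ba^{(k)})$ from its full conditional for $k=1,\dots,K$ in turn. Index vectors by the $p$ levels. Let $D$ be diagonal, with entry $d_k+\kappa_k$ at the levels of factor $k$. Let $U(v,v')$ count the observations shared by levels $v$ and $v'$ if the factor of $v$ precedes that of $v'$, and be zero otherwise. Put
\begin{equation*}
B_n=-(D+U^\T)^{-1}U,\qquad M_n(z)=D+U^\T+zU=(D+U^\T)(I-zB_n).
\end{equation*}
These matrices preserve the space of vectors that sum to zero within each factor. Let $B_n^0$ be the restriction of $B_n$ to that space.

By \cite[Theorem 1 and Proposition 3]{prz}, the factor averages and the residuals evolve as independent chains, and the averages are drawn exactly at each sweep. The residuals follow a Gibbs sampler for a Gaussian law with precision $\tau M_n(1)$, whose autoregression matrix is $B_n^0$. The rate of such a sampler is the spectral radius $\rho$ of that matrix \cite[Theorem 1]{rs}. Hence
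\begin{equation*}
T_{\mathrm{cgs}}=(1-\rho(B_n^0))^{-1}.
\end{equation*}

\subsection{Theoretical analysis}\label{sec:theory}

\subsubsection{The limiting relaxation time}

Let $E_j$ be the $j$th elementary symmetric polynomial in $K$ variables.

\begin{definition}\label{def:stable}
For $z\in\mathbb{C}\setminus\{0,1\}$, consider the equations in $(\eta,u_1,\dots,u_K)\in\mathbb{C}^{K+1}$
\begin{equation}\label{eq:sys}
\begin{aligned}
z\prod_k(1+\eta u_k)&=\eta\prod_k(1+u_k),\\
(1-z)(1+\eta u_k)(1-e_ku_k)&=\kappa_k(1-\eta)u_k,\qquad k=1,\dots,K.
\end{aligned}
\end{equation}
A solution is \emph{regular} if none of $\eta$, $1-\eta$, $u_k$, $1+u_k$, $1+\eta u_k$ vanishes. The point $z$ is \emph{stable} if some regular solution satisfies
\begin{equation*}
\Psi:=\sum_{j=2}^K\big(|\eta|^2+|\eta|^4+\dots+|\eta|^{2(j-1)}\big)\,E_j\big(e_1|u_1|^2,\dots,e_K|u_K|^2\big)<1 .
\end{equation*}
Let $R$ be the supremum of the radii of discs centred at $0$ in which all but finitely many points are stable, and let $r=1/R$.
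\end{definition}

\begin{theorem}\label{thm:main}
Under (A1) and (A2) we have $0<r<1$, and
\begin{equation*}
T_{\mathrm{cgs}}\longrightarrow T_\infty:=\frac{1}{1-r}\qquad\text{in probability.}
\end{equation*}
Moreover, for each $\epsilon>0$ there is a constant $C$ such that, with probability tending to one, $\|(B_n^0)^t\|\leq C(r+\epsilon)^t$ for all $t\geq0$.
\end{theorem}

Definition \ref{def:stable} is symmetric in the factors, so all $K!$ orders of updating have the same limiting speed. The last statement of the theorem shows that non-normality of $B_n^0$ does not create a transient that lengthens with $n$.

The theorem also covers the local centering sampler of \cite{psz} with exact conditional updates and proper priors. Its residual chain has the same rate \cite[Proposition 1]{psz}. Solving the recursion in the proof of \cite[Proposition 2]{psz} gives the rate $r_0=\prod_k\kappa_k/(d_k+\kappa_k)$ for its averages. Its relaxation time thus tends to $(1-\max\{r,r_0\})^{-1}$.

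\subsubsection{Evaluation of the limit}

For $K=2$ the limit is
\begin{equation}\label{eq:two}
r=\frac{(\sqrt{e_1}+\sqrt{e_2})^2}{(d_1+\kappa_1)(d_2+\kappa_2)} .
\end{equation}
We do not claim this case as new. It follows from \cite[Theorem 4]{prz} and the known limit of the second eigenvalue of a random biregular graph \cite{bdh,fl}. The next result deals with general $K$.

\begin{theorem}\label{thm:eval}
\begin{enumerate}
\item[(a)] Suppose that all $\kappa_k=0$ and $p/n<1$. Let $\psi(y)=\prod_k(1+(y-1)/d_k)$, and let $y_*$ be the unique solution of $\psi(y)=y$ in $(1,\infty)$. Then
\[
r=\frac{\psi(\sqrt{y_*})}{\sqrt{y_*}}\geq\frac pn .
\]
\item[(b)] Fix $K\geq3$ and the $\kappa_k\geq0$. If the $d_k$ tend to infinity with bounded ratios, then
\[
r=(1+o(1))\,(d_1\cdots d_K)^{-1/(2K-2)} .
\]
\end{enumerate}
\end{theorem}

With flat priors and ten observations per level, part (a) gives $T_\infty\approx1.56$, $2.22$ and $3.26$ for $K=2,3,4$. The bound \eqref{eq:old} for $K=2$ is $2.72$. Since $B_n$ is a block Gauss--Seidel matrix, part (a) is also the rate of backfitting for additive least squares on these designs.

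Part (b) quantifies the blessing of dimensionality suggested in \cite{psz}, with $n\to\infty$ taken first. For $d_k=d$ the rate has order $d^{-1}$ with two factors, $d^{-3/4}$ with three and $d^{-2/3}$ with four. Thus for $K\geq3$ it exceeds the rate \eqref{eq:two} of every pair of factors by an unbounded multiple.

\subsubsection{Uniform scalability}

\begin{theorem}\label{thm:bounds}
Let $t=\sum_k(d_k+\kappa_k)^{-1}$, so that $t\leq p/n$, and let $S=\sum_k\tau/\tau_k$. Then
\[
T_\infty\leq2+\frac{18\,t}{(1-t)^2}\quad\text{if }t<1,\qquad\qquad
T_\infty\leq2+32(1+S)^3\quad\text{if }S<\infty .
\]
\end{theorem}

The complexity of the sampler, that is, the cost of a sweep times $T_{\mathrm{cgs}}$, is therefore $O(nK)$ with probability tending to one. By the second bound the constant depends only on the total signal-to-noise ratio $S$. This extends the scalability statement of \cite[Theorem 2]{psz} to all $K$. By the first bound, if $p/n\leq1-\delta$ then the constant depends only on $\delta$, whatever the precisions and the number of factors. Theorem \ref{thm:eval}(a) shows that this dependence on $\delta$ cannot be removed.

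\subsection{Related literature and sources of the techniques}\label{sec:lit}

Exact rates were found in \cite{prz} for complete balanced tables and for balanced designs with two factors. Unbalanced two-factor designs with growing counts are treated in \cite{gho,gz}. Related spectral quantities govern coupled samplers \cite{cpz} and variational approximations \cite{gpz}. For general $K$, the closest work is \cite{ppz}, which bounds the spectrum of the preconditioned posterior precision in order to analyse conjugate gradients. That matrix is symmetric, and bounds on its spectrum do not determine $\rho(B_n^0)$. We know of no earlier determination of the rate on sparse random designs with $K\geq3$.

Our upper bound on $\rho(B_n^0)$ is a form of strong convergence, which was proved for uniform permutations in \cite{bc}. We use the polynomial method of \cite{cgtv}, the path decomposition of \cite{fr}, and a reduction to positive coefficients in the spirit of \cite{ms}. The method was extended to uniformly random actions of free products of finite groups in \cite{bj}. Balanced designs correspond to a different law, in which each finite group acts freely, so we include a proof.

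Describing resolvents on trees by algebraic equations and a square-summability condition is classical \cite{ao1,le}, as is counting poles of Green functions to study eigenvalues \cite{ao2}. Our determinant identity is an Ihara--Bass formula of the kind in \cite{wf}. Traces of sparse non-normal matrices were expanded in Poisson cycle counts in \cite{clz}. Sharp lower bounds on extreme eigenvalues have recently been obtained for random digraphs \cite{hh,bz,cz} and for the non-backtracking matrix \cite{mk}. Those results concern other matrices, and we do not use them. We obtain our lower bound by applying the polynomial method to the fluctuations of a truncated power of $B_n^0$, with exponent a large multiple of $\log n$.

\section{Discussion}\label{sec:disc}

On random balanced designs, the limiting speed of the collapsed Gibbs sampler is determined by $K+1$ scalar equations and one inequality. Like the theory in \cite{psz}, our results assume a Gaussian likelihood, known precisions, balanced levels and fixed $d_k$. In particular, Theorems \ref{thm:eval} and \ref{thm:bounds} describe the limit in $n$. We have not proved that the convergence is uniform when $K$ or the $d_k$ grow with $n$. Unbalanced designs are another open direction. There the limiting tree is random, and we would expect \eqref{eq:sys} to become a distributional equation.

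\appendix

\section{Proofs}\label{app:proofs}

We write ``whp'' for ``with probability tending to one''. Constants $C$ may depend on $K$, the $d_k$, the $\kappa_k$ and parameters fixed in the argument, but not on $n$.

\subsection{Notation and cycle counts}\label{app:not}

The \emph{incidence graph} of a design joins each observation to its $K$ levels. Let $\Gamma=\mathbb{Z}_{d_1}*\dots*\mathbb{Z}_{d_K}$, with generators $s_k$, and let $|\gamma|$ be the number of syllables in the reduced word of $\gamma\in\Gamma$. Let the $s_k$ act on $\{1,\dots,n\}$ as independent permutations, each uniform among those whose cycles all have length $d_k$. These cycles are distributed as the levels in (A1). The action of $\Gamma$ on itself defines an infinite design, whose incidence graph is a tree. We denote its operators, which act on square-summable functions of the levels, by $M_\infty(z)$ and $B_\infty$.

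Let $\cA$ be the algebra of finite sums $a=\sum_\gamma a(\gamma)\gamma$ with $K\times K$ matrix coefficients. The degree of $a$ is the largest $|\gamma|$ in its support. Let $\pi_n$ be the permutation representation restricted to vectors with zero sum, and let $\pi_\infty$ be the regular representation. The functional $\varphi(a)=\tr a(1)$ extends to a faithful trace on the norm closure of $\pi_\infty(\cA)$. Since $\Gamma$ is hyperbolic, it has the rapid decay property \cite{dlh}: for $a$ of degree $q$,
\begin{equation}\label{eq:rd}
\|\pi_\infty(a)\|\leq C(1+q)^C\Big(\sum_\gamma\|a(\gamma)\|^2\Big)^{1/2}.
\end{equation}

The element $P_k=d_k^{-1}\sum_{i<d_k}s_k^i$ averages over the levels of factor $k$. Let $x\in\cA$ act on $(f_1,\dots,f_K)$ by first replacing every $f_k$ with $P_kf_k$, and then setting
\[
f_k\leftarrow-\frac{d_k}{d_k+\kappa_k}P_k\sum_{l\neq k}f_l\qquad\text{for }k=1,\dots,K\text{ in turn.}
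\]
Then $\pi_n(x)$ is similar to $B_n^0\oplus0$ and $\pi_\infty(x)$ to $B_\infty\oplus0$, through maps with bounded condition numbers.

A \emph{pattern} on $s$ distinct observations specifies, for each $k$, which of them lie in a common cycle of $s_k$ and at which offsets. Suppose it has $t_k$ classes for factor $k$. Generating $s_k$ from a uniform bijection onto $\{1,\dots,p_k\}\times\mathbb{Z}_{d_k}$ shows that, for $n\geq s$, the expected number of ordered $s$-tuples with this pattern is
\begin{equation}\label{eq:pattern}
(n)_s\prod_{k=1}^K\frac{\prod_{i=0}^{t_k-1}(n-id_k)}{(n)_s}=n^{\chi}(1+O(1/n)).
\end{equation}
Here $(n)_s$ is a falling factorial, and $\chi=s+\sum_kt_k-Ks$ is the Euler characteristic of the incidence graph of the pattern.

A \emph{closed word} of length $\ell\geq2$ is a sequence $w\in\{1,\dots,K\}^\ell$ whose cyclically consecutive letters differ. Write $\bar w$ for its reversal and $e_w=\prod_ie_{w_i}$. A cycle of the incidence graph through $\ell$ observations has a \emph{type} $c$, of length $|c|=\ell$: its word of factors up to rotation and reversal. Let $N_c$ count the cycles of type $c$.

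By \eqref{eq:pattern}, whp no connected subgraph of a given bounded size contains two cycles. Also, the expected number of rooted oriented cycles with word $w$ tends to $e_w$, and only disjoint unions contribute to the limiting factorial moments. As in \cite{bo}, any finite family of the $N_c$ therefore converges in law to independent Poisson variables $N_c^\infty$ with means
\begin{equation}\label{eq:means}
\lambda_c=\frac1{2\ell}\sum_{w\in c}e_w\geq\frac{2^\ell}{2\ell},\qquad \ell=|c|.
\end{equation}
In particular, the probability of having no cycle of length two has a positive limit.

\subsection{A local inverse and a trace formula}

\begin{lemma}\label{lem:local}
Let $(\eta,u)$ be a regular solution at $z$, and put $\theta=(1-\eta)/(1-z)$. There is an invertible $K\times K$ matrix $H$, with entries $1$ below the diagonal and $z$ above it, whose inverse $(g_{kl})$ satisfies
\begin{gather}
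g_k:=g_{kk}=\frac{\theta u_k}{(1+u_k)(1+\eta u_k)},\qquad
d_kH_{kk}-\frac{e_k}{g_k}=d_k+\kappa_k,\label{eq:diag}\\
F_{kl}:=\frac{g_{kl}}{g_l}=-\eta^{\one(k<l)}u_l\,\frac{\beta_k}{\beta_l}\qquad(k\neq l),\label{eq:F}
\end{gather}
for some non-zero $\beta_k$. Given $z$, each of $H$ and $(\eta,u)$ is a rational function of the other. Set $F_{kk}=0$ and $Q_{kl}=e_l|F_{kl}|^2$. Then $\rho(Q)<1$ if and only if $\Psi<1$, and in that case $\Psi\leq\rho(Q)^2$.
\end{lemma}

\begin{proof}
Put $c_k=(1+\eta u_k)/(1+u_k)$ and $C_k=c_1\cdots c_k$. Then $\eta=zC_K$ and $u_k=(1-c_k)/(c_k-\eta)$. Define $H_{kk}=z+(1-z)/(1-c_k)$.

To solve $Hf=\delta_l$, let $S_k=\sum_{i\leq k}f_i+z\sum_{i>k}f_i$. Row $k$ reads
\[
f_k=\frac{1-c_k}{1-z}(\delta_{kl}-S_{k-1}),
\]
so $S_k=c_kS_{k-1}+(1-c_k)\delta_{kl}$. Together with $S_0=zS_K$, this has the unique solution
\[
S_{k-1}=\frac{(1-c_l)\,C_{k-1}\,\eta^{\one(k\leq l)}}{(1-\eta)\,C_l}.
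\]
Substitution gives the formula for $g_k$, and \eqref{eq:F} with $\beta_k=(1-c_k)C_{k-1}$. Since $H_{kk}-1=(1+\eta u_k)/(\theta u_k)$, the second identity in \eqref{eq:diag} is the second line of \eqref{eq:sys}.

Let $y=|\eta|^2$ and $\alpha_k=e_k|u_k|^2$. By \eqref{eq:F}, $Q$ is similar to the matrix with off-diagonal entries $y^{\one(k<l)}\alpha_l$. Consider any matrix with $1$ below the diagonal and $y$ above it. Adding a constant to all its entries changes the determinant affinely, and the constants $-1$ and $-y$ make it triangular. After scaling columns, this yields
\begin{equation}\label{eq:char}
\det(I-tQ)=\frac{\prod_k(1+yt\alpha_k)-y\prod_k(1+t\alpha_k)}{1-y}
=1-\sum_{j=2}^Kt^jE_j(\alpha)\sum_{i=1}^{j-1}y^i ,
\end{equation}
where $y=1$ follows by continuity. By the Perron--Frobenius theorem, $1/\rho(Q)$ is the unique positive root in $t$. The claims on $\Psi$ follow.
\end{proof}

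For a closed word $w$ put $F_w=\prod_iF_{w_iw_{i+1}}$, with cyclic indices. By \eqref{eq:F},
\begin{equation}\label{eq:Fw}
F_w=\pm\,\eta^{\mathrm{asc}(w)}\prod_iu_{w_i},\qquad \mathrm{asc}(w)=\#\{i:w_i<w_{i+1}\}\geq|w|/K .
\end{equation}
Any $j\geq2$ distinct letters can be ordered cyclically with any number of ascents from $1$ to $j-1$. Hence $\Psi$ is a fixed finite linear combination of the $|F_w|^2$.

At $z=0$, the system \eqref{eq:sys} has the solution $\eta=0$, $u_k=1/(e_k+\kappa_k)$, with triangular non-singular Jacobian. This solution extends to an analytic germ with real Taylor coefficients, which we call the \emph{principal branch}. Its components are algebraic functions of $z$, because the Jacobian is non-singular. For small $z\neq0$ it is regular and has $\Psi<1$.

Let $Z$ copy the value at each level to all its incidences $(j,k)$. Let $H$ and $F$ act on functions of incidences, one observation at a time. By \eqref{eq:diag}, for finite and infinite designs alike,
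\begin{equation}\label{eq:split}
M(z)=Z^\T HZ-\Theta,\qquad \Theta=\operatorname{diag}(e_k/g_k).
\end{equation}
On the principal branch define
\[
\Delta(z)=\det(I_K+F)\prod_kg_k^{1/d_k},\qquad
\omega_c(z)=-\log(1-F_w)-\log(1-F_{\bar w})=\sum_{m\geq1}\omega_{c,m}\frac{z^m}m,
\]
where $w\in c$. The $\omega_{c,m}$ are real, and by \eqref{eq:Fw} they vanish for $m<|c|/K$. Finally, put
\[
\xi_n(a)=\tr\pi_n(a)-n\varphi(a).
\]

\begin{lemma}\label{lem:trace}
Near $z=0$ we have $\Delta'/\Delta=\varphi(x(1-zx)^{-1})$. For each fixed $m$, whp,
\begin{equation}\label{eq:trace}
\xi_n(x^m)=\sum_c\omega_{c,m}N_c+\text{a constant depending on $m$ but not on $n$}.
\end{equation}
For each type $c$ there is $a_c\in\cA$, with real coefficients, such that $\xi_n(a_c)=N_c$ whp.
\end{lemma}

\begin{proof}
Let $A=ZZ^\T-I$. On the incidences of a level of factor $k$ we have $A^{-1}=ZZ^\T/e_k-I$. Thus $H^{-1}-Z\Theta^{-1}Z^\T=(F-A^{-1})\operatorname{diag}(g_k)$. Sylvester's determinant identity applied to \eqref{eq:split} gives
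\[
\det M_n(z)=\det(-\Theta)\det H\det(H^{-1}-Z\Theta^{-1}Z^\T)=\mathrm{const}\cdot\Delta(z)^{-n}\det(I-AF).
\]
Taking logarithms near $z=0$,
\begin{equation}\label{eq:ihara}
\sum_m\frac{z^m}m\tr B_n^m=n\log\frac{\Delta(z)}{\Delta(0)}+\sum_w\frac{Y_wF_w(z)}{|w|}.
\end{equation}
Here $Y_w$ is the trace of $\prod_i(d_{w_i}P_{w_i}-1)$ on $\mathbb{R}^n$, which counts the closed non-backtracking walks with word $w$. Each power of $z$ involves finitely many $w$. By \eqref{eq:pattern}, the $Y_w$ are bounded in probability and $n^{-1}\tr B_n^m\to\varphi(x^m)$. Dividing \eqref{eq:ihara} by $n$ proves the first claim.

Whp, every walk of bounded length counted by some $Y_w$ winds around a single cycle. Summing over starting points, directions and winding numbers, a cycle of type $c$ contributes $\omega_c$ to \eqref{eq:ihara}. Removing the constant vectors changes the trace by a constant, so \eqref{eq:trace} holds.

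Likewise, for $w\in c$, whp $Y_w$ is a positive multiple of $N_c$ plus a fixed combination of counts of shorter cycles. Induction on $|c|$ produces $a_c$, with constants adjusted using $\xi_n(1)=-K$.
\end{proof}

\subsection{The infinite design}

Let $\Sigma$ be the set of $z$ for which $M_\infty(z)$ is not invertible. Its distance from $0$ is $R_\infty=1/\rho(B_\infty)$. Let $\Omega$ be the connected component of $\mathbb{C}\setminus\Sigma$ containing $0$.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(i)] No point of $\Sigma$ is stable.
\item[(ii)] The principal branch extends meromorphically to $\Omega$. Outside a finite set it is regular and has $\Psi<1$. Each $F_w$ is analytic on $\Omega$, with $|F_w|\leq2^{-|w|/2}$.
\item[(iii)] $R_\infty<\infty$, and no point of modulus $R_\infty$ is isolated in $\Sigma$.
\item[(iv)] $r=\rho(B_\infty)$, and $\sup_{|z|<R}\rho(Q(z))=1$ along the principal branch.
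\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a regular solution at $z$. For levels $v,v'$ joined by a path whose successive levels belong to factors $k_0,\dots,k_\ell$, put
\begin{equation}\label{eq:green}
G(v,v')=F_{k_0k_1}\cdots F_{k_{\ell-1}k_\ell}\,g_{k_\ell}.
\end{equation}
Fix $v'$ and let $f=G(\cdot,v')$. Consider an observation whose level nearest to $v'$ is $v$, of factor $l$. On its $K$ levels, $f$ equals $f(v)/g_l$ times column $l$ of $H^{-1}$. So $H$ maps these values to $(f(v)/g_l)\delta_l$. A level $v\neq v'$ of factor $l$ is the nearest one for $e_l$ observations, while $v'$ is the nearest one for all its observations. By \eqref{eq:split}, $M_\infty(z)f=\delta_{v'}$. The same argument for the transposes shows that $G$ is also a left inverse, entry by entry.

There are $d_{k_0}e_{k_1}\cdots e_{k_{\ell-1}}$ paths from $v$ with given factors. Sum $|G(v,v')|^2$ over one $v$ per factor and all $v'$ at $\ell$ steps from it. The result is comparable, uniformly in $\ell$, to the sum of the entries of $Q^\ell$. Hence the rows of $G$ are square-summable exactly when $\rho(Q)<1$. In that case, \eqref{eq:rd} applied for each $\ell$ shows that $G$ is bounded. Lemma \ref{lem:local} now gives (i).

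(ii) By the proof of (i), for small $z\neq 0$ the matrix $H^{-1}$ is the block of $M_\infty(z)^{-1}$ on the levels of one observation. That block is analytic on $\Omega$, and $(\eta,u)$ is a rational function of it and of $z$. This gives the continuation. A non-zero algebraic function has finitely many zeros and poles, so the solution is regular outside a finite set. The identity $M_\infty(z)^{-1}=G$ persists by analytic continuation, and square-summability gives $\rho(Q)<1$. Finally, $e_w|F_w|^2\leq\rho(Q)^{|w|}<1$ and $e_w\geq2^{|w|}$, so the singularities of $F_w$ are removable.

(iii) If $R_\infty=\infty$, then $F_{12}F_{21}=\eta u_1u_2$ is a bounded non-constant entire function, which is impossible.

Suppose that $z_0$ is isolated in $\Sigma$ and $|z_0|=R_\infty$. A punctured neighbourhood of $z_0$ lies in $\Omega$. Being algebraic, $\eta$, the $u_k$ and the $g_{kl}$ are meromorphic at $z_0$. Let $\Pi$ be the Riesz idempotent of $\pi_\infty(x)$ at $1/z_0$. It is similar to a non-zero orthogonal projection, so $\varphi(\Pi)>0$. By Lemma \ref{lem:trace}, $\Delta'/\Delta$ has residue $-\varphi(\Pi)$ at $z_0$.

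Let $o_k$ be the order of the pole of $g_k$ at $z_0$, counted negatively for a zero. Let $o$ be the order of the zero of $\det(I+F)$. The principal minors of $I+F$ are polynomials in the $F_w$ and hence bounded, so $o\geq0$. The residue gives
\[
\sum_ko_k/d_k-o=\varphi(\Pi)>0 .
\]
If $o_k>0$, then $H_{kk}\to1+\kappa_k/d_k\neq0$ by \eqref{eq:diag}. Since $g_kH_{kk}=((I+F)^{-1})_{kk}$, Cramer's rule gives $o_k\leq o$. It follows that $\sum_{k:o_k>0}1/d_k>1$. By (A2) all the $\kappa_k$ are then positive, and at least two functions $g_k,g_l$ have poles.

By \eqref{eq:sys} and \eqref{eq:diag}, $g_k=(1-e_ku_k)/(\kappa_k(1+u_k))$. Thus $u_k\to-1$ and $u_l\to-1$ as $z\to z_0$. Since $|\eta u_iu_j|\leq1/2$ for $i\neq j$, we get $\limsup|\eta u_j|\leq1/2$ for every $j$, and $\eta$ is bounded. By \eqref{eq:Fw}, $\eta u_k\prod_{j\in J}u_j$ is bounded for every non-empty $J\not\ni k$. Hence $\eta\prod_{j\neq k}(1+u_j)$ is bounded, and
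\[
z=(1+u_k)\,\frac{\eta\prod_{j\neq k}(1+u_j)}{\prod_j(1+\eta u_j)}\longrightarrow0 .
\]
This contradicts $z_0\neq0$.

(iv) Part (ii) gives $R\geq R_\infty$. Take $z_0\in\Sigma$ of modulus $R_\infty$. If $R>R_\infty$, then $z_0$ is isolated by (i), contrary to (iii). So $R=R_\infty$.

Suppose that $\sup\rho(Q)<1$ in the disc. Then also $\sup\Psi<1$. In the part of the disc near $z_0$, the principal branch is given by convergent Puiseux series. The bounded functions $F_w$ have no negative powers in their expansions, so $\Psi$ has the same limit at $z_0$ from every direction. These series therefore provide a regular solution with $\Psi<1$ at every $z\neq z_0$ close to $z_0$. Again $z_0$ would be isolated.
\end{proof}

We deduce that long cycles make \eqref{eq:trace} fluctuate on the scale $r^m$. Put $v_{\ell,m}^2=\sum_{|c|=\ell}\lambda_c\omega_{c,m}^2$.

\begin{lemma}\label{lem:var}
For each $\epsilon>0$ there is $A_\epsilon<\infty$ such that, for every large even $\ell$, some $m\in[\ell/K,A_\epsilon\ell]$ satisfies $v_{\ell,m}\geq e^{-\epsilon\ell}r^m$.
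\end{lemma}

\begin{proof}
Let $V_\ell(z)=\sum_{|c|=\ell}\lambda_c|\omega_c(z)|^2$ for $|z|<R$. Summing over closed words of length $\ell$,
\[
\sum_we_w|F_w|^2=\tr Q^\ell,\qquad
\sum_we_wF_w\overline{F_{\bar w}}=\tr\tilde Q^\ell,\qquad
\tilde Q_{kl}=\sqrt{e_ke_l}\,F_{kl}\overline{F_{lk}} .
\]
The matrix $\tilde Q$ is Hermitian, so the second sum is non-negative for even $\ell$. By Lemma \ref{lem:tree}(ii), $\omega_c$ differs from $F_w+F_{\bar w}$ by at most $2^{-\ell/2}(|F_w|+|F_{\bar w}|)$. For large even $\ell$, outside the finite exceptional set, we obtain
\[
(2\ell)^{-1}\tr Q^\ell\leq V_\ell\leq C\tr Q^\ell\leq CK .
\]
Cauchy's estimate for the vector $(\lambda_c^{1/2}\omega_c)_{|c|=\ell}$ gives $v_{\ell,m}/m\leq Cr^m$, uniformly in $\ell$.

By Lemma \ref{lem:tree}(iv), choose $z_1$ with $|z_1|<R$ and $\rho(Q(z_1))>e^{-\epsilon}$. The matrix $Q(z_1)$ is primitive if $K\geq3$, and has eigenvalues $\pm\rho(Q(z_1))$ if $K=2$. So $V_\ell(z_1)\geq e^{-\epsilon\ell}$ for large even $\ell$. Minkowski's inequality gives
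\[
e^{-\epsilon\ell/2}\leq\sum_{m\geq\ell/K}v_{\ell,m}|z_1|^m/m .
\]
As $r|z_1|<1$, we can choose $A_\epsilon$ so that the terms with $m>A_\epsilon\ell$ add up to at most half of the left side. One of the remaining terms is at least $e^{-\epsilon\ell/2}/(2A_\epsilon\ell)\geq e^{-\epsilon\ell}$. Since $|z_1|^{-m}\geq r^m$, the lemma follows.
\end{proof}

\subsection{Moments of traces}

This subsection adapts the polynomial method of \cite{cgtv}. Let $\|a\|_*$ be the supremum of the norm of $a$ over all unitary representations of $\Gamma$. On the completion of $\cA$ in this norm, put
\[
\|a\|_b=\inf\Big\{\sum_i(1+\deg a_i)^b\|a_i\|_*:\ a=\sum_ia_i,\ a_i\in\cA\Big\}.
\]
Call $a$ \emph{smooth} if $\|a\|_b<\infty$ for all integers $b\geq0$. Let $y\in\cA$ be self-adjoint and let $h$ be a $C^\infty$ function. Expanding $h$ in Chebyshev polynomials on $[-\|y\|_*,\|y\|_*]$ gives $\|h(y)\|_b\leq C\|h\|_{C^{b+2}}$, with the norm taken on that interval. So $h(y)$ is smooth.

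\begin{lemma}\label{lem:poly}
For smooth $a_1,\dots,a_J$, the limit $\mu(a_1,\dots,a_J)=\lim_n\E\prod_i\xi_n(a_i)$ exists, and
\[
|\mu(a_1,\dots,a_J)|+n\,\Big|\E\prod_i\xi_n(a_i)-\mu(a_1,\dots,a_J)\Big|\leq C_J\prod_i\|a_i\|_{4J+4}.
\]
\end{lemma}

\begin{proof}
By multilinearity it suffices to prove the bound $C_Jq^{4J+4}$ when the $a_i\in\cA$ have degree at most $q\geq1$ and $\|a_i\|_*\leq1$.

A group element $\gamma\neq1$ contributes $\fix(\gamma)-1$ to $\xi_n$, times the trace of its coefficient. The identity contributes $-1$ in the same way. To compute the expectation of a product of fixed point counts, follow each fixed point syllable by syllable, and sum \eqref{eq:pattern} over the possible coincidences and patterns of the observations visited. Each pattern has $s\leq Jq$. It also has $\chi\leq0$, because a non-backtracking walk in a tree cannot return to its start. Hence, for $n\geq Jq$,
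\[
n^{-J}\,\E\prod_i\xi_n(a_i)=f(1/n),\qquad f=\frac{P}{P_0},\qquad P_0(t)=\prod_{i<Jq}(1-it)^K,
\]
where $P$ is a polynomial of degree at most $Cq$, and $f(t)=O(t^J)$ as $t\to0$. Since $|\xi_n(a_i)|\leq2Kn$, we have $|P(1/n)|\leq(2K)^J$.

Let $n_0$ be a common multiple of the $d_k$ of size $C'q^2$, with $C'$ large, and let $\|\cdot\|$ be the supremum norm on $[0,1/n_0]$. Markov's polynomial inequality states that $\|P'\|\leq2n_0(\deg P)^2\|P\|$. The admissible points $1/n$ in this interval are at most $C/n_0^2$ apart. Thus $\|P\|\leq(2K)^J+\|P\|/2$, and iterating Markov's inequality gives $\|P^{(j)}\|\leq Cq^{4j}$.

Also $|P_0|\geq1/2$ on the complex disc of radius $2/n_0$, so $\|(1/P_0)^{(j)}\|\leq Cq^{2j}$. Therefore $\|f^{(j)}\|\leq Cq^{4j}$ for $j\leq J+1$. Taylor's theorem proves the claim for $n\geq n_0$, with $\mu=f^{(J)}(0)/J!$. For $n<n_0$ it follows from $|\mu|\leq Cq^{4J}$ and $|\xi_n(a_i)|\leq2Kn_0$.
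\end{proof}

\begin{lemma}\label{lem:upper}
For each $\epsilon>0$ there is $s\geq1$ such that $\|\pi_\infty(x^s)\|\leq(re^\epsilon)^s/3$ and, whp, $\|\pi_n(x^s)\|\leq(re^\epsilon)^s/3$.
\end{lemma}

\begin{proof}
Fix $s$ and let $y=(x^s)^*x^s$, which has degree $q\leq Cs$. Put $\hat y(\gamma)=\|y(\gamma)\|$ and $\beta=\|\pi_\infty(\hat y)\|$. By \eqref{eq:rd},
\begin{equation}\label{eq:beta}
\|\pi_\infty(y)\|\leq\beta\leq Cs^C\|\pi_\infty(x^s)\|^2,
\end{equation}
with $C$ independent of $s$. By Lemma \ref{lem:poly}, $h\mapsto\mu(h(y))$ is a compactly supported distribution. We show that its moments satisfy $|\mu(y^m)|\leq C_sm^6\beta^m$.

Suppose that $\gamma$ is conjugate to a cyclically reduced word of length at least two. A pattern with $\chi=0$ arises from this word only when the trajectory winds $j$ times around one cycle. This forces the word to be a $j$th power, and each such $j\geq1$ gives exactly one pattern. Hence $\lim_n\E\fix(\gamma)-1$ vanishes unless $\gamma$ is a proper power. Elements of finite order, including the identity, contribute $-1$ and are proper powers too. Therefore
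\[
|\mu(y^m)|\leq K(1+qm)\sum_{\gamma\text{ proper power}}\hat y^m(\gamma).
\]

Every proper power can be written as $\gamma=\alpha v^j\alpha^{-1}$, with $2\leq j\leq|\gamma|+C$, so that $\alpha$, $\alpha v$, $\alpha v^2$ and $\alpha v^j$ lie within distance one of a non-decreasing sequence of prefixes of $\gamma$. To see this, strip mutually inverse syllables from the two ends of $\gamma$. If at most one syllable remains, take it as $v$ and let $j$ be one more than its order. If the remainder is cyclically reduced, it is $v^j$. Otherwise it becomes cyclically reduced after conjugation by its first syllable, which we append to $\alpha$.

A path from $1$ to $\gamma$ with steps of length at most $q$ passes within distance $q$ of all prefixes of $\gamma$, in order. Let $f_i(\gamma)=\sum_{|\delta|,|\delta'|\leq q+1}\hat y^i(\delta\gamma\delta')$, so that $\|f_i\|_\infty\leq\|f_i\|_2\leq C_s\beta^i$. Cutting the path at four times gives
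\[
\hat y^m(\gamma)\leq\sum_{m_1+\dots+m_5=m}f_{m_1}(\alpha)\,f_{m_2}(v)\,f_{m_3}(v)\,f_{m_4}(v^{j-2})\,f_{m_5}(\alpha^{-1}).
\]
Bound the fourth factor by its supremum. Sum over $\alpha$ and over $v$ by Cauchy--Schwarz, and then over $j\leq qm+C$. This proves the moment bound.

A compactly supported distribution $\nu$ is supported in $[-\beta,\beta]$ if $\limsup_m|\nu(t^m)|^{1/m}\leq\beta$ \cite[Lemma 4.9]{cgtv}. Take a smooth $h\geq0$ that vanishes near $[-\beta,\beta]$ and equals $1$ on $[2\beta,\infty)$. Then $\varphi(h(y))=\mu(h(y))=0$, and Lemma \ref{lem:poly} gives
\[
\Prob(\|\pi_n(y)\|\geq2\beta)\leq\E\,\xi_n(h(y))=O(1/n).
\]
By Lemma \ref{lem:tree}(iv), $\|\pi_\infty(x^s)\|^{1/s}\to r$. The claim follows from \eqref{eq:beta} for $s$ large.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:tree} gives $r=\rho(B_\infty)>0$. The inequality $r<1$ is shown in the proof of Theorem \ref{thm:bounds}, which uses only this identity. Lemma \ref{lem:upper} and submultiplicativity give the bound on $\|(B_n^0)^t\|$, and hence $\rho(B_n^0)\leq r+\epsilon$ whp. It remains to prove the lower bound. Fix $\Lambda>0$ and integers $L\geq2$ and $J\geq1$.

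\emph{Choice of the power.}
Let $\ell$ be the least even integer above $K\Lambda\log n$, and let $\epsilon=1/(4JK\Lambda)$, so that $e^{\epsilon\ell}\leq Cn^{1/(4J)}$. For large $n$, Lemma \ref{lem:var} gives $m=m_n$ with $\Lambda\log n\leq m\leq A_\epsilon\ell$ and
\begin{equation}\label{eq:sigma}
\sigma_m:=\Big(\sum_{|c|>L}\lambda_c\omega_{c,m}^2\Big)^{1/2}\geq C^{-1}r^mn^{-1/(4J)} .
\end{equation}

\emph{Truncation.}
Apply Lemma \ref{lem:upper} with $\epsilon'=\epsilon/A_\epsilon$ to obtain $s$, and put $\zeta=(re^{\epsilon'})^s/3$. Let $h$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,\zeta^2]$ and to $0$ on $[4\zeta^2,\infty)$. Define
\[
X=x^s\,h((x^s)^*x^s),\qquad W_m=X^{\lfloor m/s\rfloor}x^{m-s\lfloor m/s\rfloor}.
\]
We have $\pi_\infty(W_m)=\pi_\infty(x^m)$. The event $\|\pi_n(x^s)\|\leq\zeta$ holds whp and does not depend on $m$. On this event $\xi_n(W_m)=\xi_n(x^m)$.

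Let $b=4J+4$. The element $X$ is smooth and $\|X\|_*\leq2\zeta$. By merging the initial terms of an expansion, we can write $X=\sum_iX_i$ with $X_i\in\cA$, $\sum_i\|X_i\|_*\leq3\zeta$ and $\sum_i(1+\deg X_i)^b\|X_i\|_*<\infty$. Expand the power of $X$ and use $(\sum_{i=1}^tq_i)^b\leq t^{b-1}\sum_iq_i^b$. This gives
\[
\|W_m\|_b\leq Cm^b(re^{\epsilon'})^m\leq Cm^br^mn^{1/(4J)} .
\]
Put $\tilde W_m=W_m-\sum_{|c|\leq L}\omega_{c,m}a_c$ and $Z_{n,m}=(\xi_n(\tilde W_m)-\mu(\tilde W_m))/\sigma_m$. Cauchy's estimate gives $|\omega_{c,m}|\leq Cmr^m$. With \eqref{eq:sigma} we obtain
\begin{equation}\label{eq:ratio}
\|\tilde W_m\|_b/\sigma_m\leq C(\log n)^bn^{1/(2J)} .
\end{equation}
Moreover, whp,
\begin{equation}\label{eq:decomp}
\tr\pi_n(x^m)=\sigma_mZ_{n,m}+\sum_{|c|\leq L}\omega_{c,m}N_c+\text{a deterministic number}.
\end{equation}

\emph{Comparison with the Poisson limit.}
Hold $m$ fixed for a moment, and let the size $n'$ of the design tend to infinity. All moments of $(Z_{n',m},(\xi_{n'}(a_c))_{|c|\leq L})$ stay bounded, by Lemma \ref{lem:poly}. By Lemma \ref{lem:trace}, this vector therefore converges, in law and in all moments, to $(Z_m^\infty,(N_c^\infty)_{|c|\leq L})$, where
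\[
Z_m^\infty=\sigma_m^{-1}\sum_{|c|>L}\omega_{c,m}(N_c^\infty-\lambda_c)
\]
is independent of $(N_c^\infty)_{|c|\leq L}$. This identifies the limits $\mu$ in Lemma \ref{lem:poly}.

Now apply that lemma at size $n$, with $m=m_n$. By \eqref{eq:ratio}, the mixed moments of order at most $J$ of the two vectors differ by at most $C(\log n)^{bJ}n^{-1/2}$, which tends to zero.

This holds for every $J$, so we may let $J$ grow sufficiently slowly with $n$. We obtain a sequence $m=m_n\geq\Lambda\log n$ for which $\sigma_m\geq r^m/n$, \eqref{eq:decomp} holds whp, and every mixed moment of the two vectors differs by $o(1)$.

\emph{Anti-concentration.}
For $|c|>L$ we have $\lambda_c\omega_{c,m}^2\leq\sigma_m^2$. By \eqref{eq:means},
\[
|\omega_{c,m}|/\sigma_m\leq\delta_L:=\max_{i>L}(2i\,2^{-i})^{1/2}.
\]
So $Z_m^\infty$ has variance one, and its $j$th cumulant is at most $\delta_L^{j-2}$ in modulus. Split each Poisson variable into many independent summands and apply the Berry--Esseen theorem. It shows that $Z_m^\infty$ is within Kolmogorov distance $C_0\delta_L$ of $\Nor(0,1)$, for an absolute constant $C_0$.

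Every subsequence has a further subsequence along which $Z_{m_n}^\infty$ converges in law and in moments. The limit $Z^\infty$ has a finite moment generating function, and its atoms have mass at most $2C_0\delta_L$. By the method of moments, $(Z_{n,m_n},(N_c)_{|c|\leq L})$ converges in law along this subsequence to $(Z^\infty,(N_c^\infty)_{|c|\leq L})$, with independent components.

Fix a value of the tight vector $(N_c)_{|c|\leq L}$. By \eqref{eq:decomp}, the inequality $|\tr\pi_n(x^m)|\leq\sigma_m/n$ then confines $Z_{n,m}$ to a deterministic interval of length $2/n$. Summing over the values gives
\[
\limsup_n\Prob\big(|\tr\pi_n(x^m)|\leq\sigma_m/n\big)\leq2C_0\delta_L .
\]
Outside this event, $Kn\,\rho(B_n^0)^m\geq|\tr\pi_n(x^m)|\geq r^m/n^2$. Since $m\geq\Lambda\log n$, it follows that $\rho(B_n^0)\geq re^{-4/\Lambda}$ for large $n$. Let $L\to\infty$ and then $\Lambda\to\infty$.
\end{proof}

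\begin{proof}[Proof of Theorem \ref{thm:eval}]
(a) The function $\psi$ is strictly convex on $[0,\infty)$ and grows faster than linearly, with $\psi(1)=1$ and $\psi'(1)=p/n<1$. So $y_*$ exists and is unique. Put $\eta_*=\sqrt{y_*}$ and $R_0=\eta_*/\psi(\eta_*)$.

A regular solution has $u_k=1/e_k$ and $\eta=z\psi(\eta)$. By \eqref{eq:char}, $1-\Psi$ is a positive multiple of $(\psi(y)-y)/(1-y)$, where $y=|\eta|^2$. Hence $\Psi<1$ exactly when $|\eta|<\eta_*$. For $|z|<R_0$, Rouch\'e's theorem gives a root of $\eta=z\psi(\eta)$ with $|\eta|<\eta_*$. It is regular unless $z\in\{0,1\}$. Thus $R\geq R_0$.

At $\eta_*$ we have $\Psi=1$. By the inequality of arithmetic and geometric means, $\sum_{i=1}^{j-1}y_*^i\geq(j-1)\eta_*^j$. Therefore
\[
0\leq1-\sum_{j\geq2}(j-1)E_j\Big(\frac{\eta_*}{e_1},\dots,\frac{\eta_*}{e_K}\Big)
=\Big(1-\sum_k\frac{\eta_*}{e_k+\eta_*}\Big)\prod_k\Big(1+\frac{\eta_*}{e_k}\Big).
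\]
It follows that $\eta/\psi(\eta)$ has positive derivative on $[0,\eta_*)$. So the principal branch satisfies $\eta(z)\to\eta_*$ as $z\uparrow R_0$. By Lemma \ref{lem:tree}, $|\eta(z)|\leq\eta_*$ for $|z|<R$. If $R>R_0$, this contradicts the maximum principle. Hence $R=R_0$. Finally, convexity gives $\psi(\eta_*)\geq1+(\eta_*-1)p/n\geq\eta_*p/n$.

(b) Let $d=\min_kd_k$ and $R_d=(d_1\cdots d_K)^{1/(2K-2)}=O(d^{3/4})$. Put
\[
\vartheta(\eta,u)=\frac{\prod_k(1+\eta u_k)}{1-\sum_{j\geq2}E_j(u)(\eta+\dots+\eta^{j-1})}.
\]
By the polynomial identity in \eqref{eq:char}, the first line of \eqref{eq:sys} implies $(1-z)\vartheta=1-\eta$. It therefore suffices to solve
\[
\eta=z\prod_k\frac{1+\eta u_k}{1+u_k},\qquad u_k=\Big(e_k+\frac{\kappa_k\vartheta}{1+\eta u_k}\Big)^{-1}.
\]
Write $\eta=zv_0$ and $u_k=v_k/d_k$, so that these equations read $v=\Phi_z(v)$. The holomorphic map $\Phi_z$ tends to $(1,\dots,1)$, uniformly for $|z|\leq2R_d$ and $|v_i-1|\leq1/2$. By Cauchy's estimate it is eventually a contraction of the polydisc $|v_i-1|\leq1/4$.

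Its fixed point is analytic in $z$, continues the principal branch, and is regular for $z\notin\{0,1\}$. It satisfies $v_i=1+o(1)$ uniformly. The term $|\eta|^{2i}E_j$ of $\Psi$ is then $O(d^{\,iK/(K-1)-j})$, which tends to zero unless $(i,j)=(K-1,K)$. Hence
\[
\Psi=(|z|/R_d)^{2K-2}+o(1)\qquad\text{uniformly for }|z|\leq2R_d .
\]
Definition \ref{def:stable} gives $R\geq(1-o(1))R_d$, and Lemma \ref{lem:tree}(ii) gives $R\leq(1+o(1))R_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Root the infinite tree at a level. Each observation $j$ has one parent level and $K-1$ child levels. Take weights $b_k\geq d_k$. For a function $f$ on the levels put $\|f\|_b^2=\sum_vb_v|f(v)|^2$, where $b_v$ is the weight of the factor of $v$, and let $t_b=\sum_k1/b_k$. For an observation $j$, let $f_j$ be the value at its parent and $\Sigma_j$ the sum of $f$ over its $K$ levels. Let $c_j$ and $q_j$ be the sums of $|f(v)|$ and $b_v|f(v)|^2$ over its children.

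We have $\sum_j|f_j|^2\leq\|f\|_b^2$, $\sum_jq_j\leq\|f\|_b^2$ and $c_j^2\leq t_bq_j$. Hence
\begin{equation}\label{eq:numrad}
|\langle f,Uf\rangle|\leq\sum_j\big(|f_j|c_j+c_j^2/2\big)\leq(\sqrt{t_b}+t_b/2)\,\|f\|_b^2 .
\end{equation}

Suppose that $t_b<1$, and put $\nu=1/(\sqrt{t_b}-t_b)$. If the parent of $j$ belongs to factor $k$, Cauchy--Schwarz gives
\[
|f_j|^2\leq\gamma_k\big(|\Sigma_j|^2+q_j/\nu\big),\qquad
\gamma_k=1+\nu(t_b-1/b_k)=\nu(\sqrt{t_b}-1/b_k)\geq1 .
\]
A level of factor $k$ is the parent of at least $e_k$ observations and a child of at most one. Summing over $j$,
\begin{equation}\label{eq:coercive}
\sum_j|\Sigma_j|^2+\sum_v(b_v-d_v)|f(v)|^2
\geq\sum_v\Big(\frac{b_v-1}{\gamma_v}-\frac{b_v}\nu\Big)|f(v)|^2
\geq(1-\sqrt{t_b})^2\|f\|_b^2 .
\end{equation}
The last step uses $(1-1/b_k)/\gamma_k\geq1/(\nu\sqrt{t_b})$.

Now $\langle f,M_\infty(1)f\rangle=\sum_j|\Sigma_j|^2+\sum_v\kappa_v|f(v)|^2$. If $t<1$, take $b_k=d_k+\kappa_k$ in \eqref{eq:coercive}. This gives $M_\infty(1)\geq\delta D$ with $\delta=(1-\sqrt t)^2\geq(1-t)^2/4$. If $S<\infty$, take $b_k=d_k+(1+4S)\kappa_k$. Then $t_b\leq1/4$, and the same inequality holds with $\delta=1/(4+16S)$. Under (A2) at least one of these cases applies.

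Let $\lambda$ be a point of the spectrum of $B_\infty$ with $|\lambda|=r$. It is an approximate eigenvalue. So there is a sequence of $f$ with $\langle f,Df\rangle=1$ and $(\lambda(D+U^\T)+U)f\to0$. Along a subsequence $\langle f,Uf\rangle\to\zeta$, and $\lambda(1+\bar\zeta)+\zeta=0$. We have $1+2\operatorname{Re}\zeta\geq\delta$, and \eqref{eq:numrad} with $b_k=d_k+\kappa_k$ gives $|\zeta|\leq\sqrt t+t/2$. Therefore
\[
r^2\leq\frac{|\zeta|^2}{|\zeta|^2+\delta}<1,\qquad
T_\infty\leq\frac2{1-r^2}\leq2+\frac{2(\sqrt t+t/2)^2}{\delta}.
\]
If $t<1$, then $(\sqrt t+t/2)^2\leq9t/4$, which gives the first bound. If $S<\infty$, then $t\leq S$, so $(\sqrt t+t/2)^2\leq(1+S)^2$, which gives the second.
\end{proof}

\end{document}
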